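# A Short Proof of the Adaptive Wavelet Rate for a Bounded Biased Density under Exponential Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded density on $[0,1]$ is to be estimated from a stationary, exponentially strongly mixing sample, biased by a known weight that is bounded above and away from zero. Chesneau (2011) bounded the mean integrated squared error of a hard thresholding wavelet estimator over Besov balls. We give a short proof of his theorem, for the same estimator and with the same rate. The required concentration inequality is proved directly from the definition of strong mixing, by a telescoping sum. The proof needs no assumption on joint densities and covers every smoothness $s>\max(1/p-1/2,0)$.

## 1. Introduction

In the biased density model, the observations $Z_1,\dots,Z_n$ do not follow the density of interest $f$. Each has density

$$g(x)=\frac{w(x)f(x)}{\mu},\qquad \mu=\int_0^1 w(y)f(y)\,dy, \tag{1.1}$$

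where the weight $w$ is known and $\mu$ is not. Applications are surveyed in [1], and independent samples are treated in, for example, [2, 3].

Chesneau [4] studied (1.1) for bounded $f$, $w$ and $1/w$, when the strong mixing coefficients decay like $\exp(-cm^\theta)$. His main result [4, Theorem 5.2] concerns a version of the hard thresholding estimator of [5]. It states that the mean integrated squared error (MISE) over a Besov ball of smoothness $s$ is at most of order $((\ln n)^{1+1/\theta}/n)^{2s/(2s+1)}$. Related results are given in [6] for unbiased weakly dependent data, in [7] for general strongly mixing models, and in [8] for multivariate biased data.

The proof in [4] combines Davydov's covariance inequality, second and fourth moment bounds, a separate analysis of the estimator of $\mu$, and the Bernstein inequality of Rio and Liebscher [9, 10], which rests on coupling. The thresholding error is then split into four sums. As far as we know, the later treatments also import an exponential inequality for dependent sequences.

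We prove the theorem without these tools, in three steps.

1. The error of an empirical coefficient is exactly a bounded factor times one centered mean. The estimator of $\mu$ therefore needs no analysis.
2. The tail of that mean is bounded by capping the usual exponential products at $1$ and telescoping.
3. Every detail coefficient, at every level, is charged to the single sum $\sum_{j,k}\min(\beta_{j,k}^2,\lambda_n^2)$, where $\lambda_n$ is the order of the threshold. Two geometric series bound this sum.

The first step is the classical identity for ratio estimators [11]. The third follows the ideal risk approach of [12, 13]. The main simplification is the second, whose antecedents are discussed after Lemma 6.2. Apart from the existence of the wavelet basis, the proof is self-contained.

Sections 2, 3 and 4 describe the assumptions, the basis and the estimators. The theorems are stated in Section 5 and proved in Section 6.

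## 2. Assumptions on the Model

Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary, with values in $[0,1]$ and marginal density (1.1). For $m\ge1$, put

$$a_m=\sup\big\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')| : E\in\sigma(Z_i,\ i\le0),\ E'\in\sigma(Z_i,\ i\ge m)\big\}.$$

Throughout, $\gamma,c,\theta,w_-,w_+,F$ are positive constants such that

$$a_m\le\gamma e^{-cm^\theta}\quad(m\ge1),\qquad w_-\le w\le w_+,\qquad f\le F. \tag{2.1}$$

In particular, $\mu\ge w_-$.

In [4], it is also assumed that $(Z_0,Z_m)$ has a density $g_m$ with

$$|g_m(x,y)-g(x)g(y)|\le G\qquad (x,y\in[0,1],\ 1\le m\le n) \tag{2.2}$$

for a constant $G$. We use (2.2) only for the linear estimator.

## 3. Wavelets and Besov Balls

As in [4], we work with the boundary-corrected Daubechies wavelets of [14], with coarsest level $\tau$. For each $\ell\ge\tau$, the functions $\phi_{\ell,k}$ $(0\le k<2^\ell)$ and $\psi_{j,k}$ $(j\ge\ell,\ 0\le k<2^j)$ form an orthonormal basis of $\mathbb L^2([0,1])$. They are normalized dilates and translates of finitely many bounded, compactly supported functions. Hence, for some constant $A$,

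$$\|h\|_\infty\le A2^{j/2},\qquad \|h\|_1\le A2^{-j/2}\qquad\text{for } h\in\{\phi_{j,k},\psi_{j,k}\}. \tag{3.1}$$

Write $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. For $s,M>0$ and $p,r\in[1,\infty]$, we say that $f\in B^s_{p,r}(M)$ if

$$2^{\tau(1/2-1/p)}\|\alpha_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M .$$

Our radius $M$ is denoted by $M^*$ in [4]. We need only one consequence of this definition: for $j\ge\tau$,

$$\sum_k|\beta_{j,k}|^q\le M^q2^{-j\delta},\qquad\text{where } q=\min(p,2),\quad \delta=q\Big(s+\frac12\Big)-1. \tag{3.2}$$

This is immediate for $p\le2$. For $p>2$, it follows from Hölder's inequality $\|\beta_{j,\cdot}\|_{\ell^2}\le2^{j(1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}$. Note that $\delta>0$ exactly when $s>\max(1/p-1/2,0)$.

## 4. Estimators

All the estimators below are those of [4]. For a bounded function $h$, the integral $b_h=\int fh$ is estimated by

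$$\widehat b_h=\frac{\widehat\mu}{n}\sum_{i=1}^n\frac{h(Z_i)}{w(Z_i)},\qquad \widehat\mu=\Big(\frac1n\sum_{i=1}^n\frac1{w(Z_i)}\Big)^{-1}\le w_+. \tag{4.1}$$

The choices $h=\phi_{j,k}$ and $h=\psi_{j,k}$ define $\widehat\alpha_{j,k}$ and $\widehat\beta_{j,k}$.

The linear estimator, which requires $s$ to be known, is

$$\widehat f^L=\sum_k\widehat\alpha_{j_0,k}\phi_{j_0,k},\qquad \tfrac12n^{1/(2s+1)}<2^{j_0}\le n^{1/(2s+1)}. \tag{4.2}$$

It is defined once $j_0\ge\tau$.

The hard thresholding estimator is

$$\widehat f^H=\sum_k\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\widehat\beta_{j,k}\,\mathbb I_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_n\}}\,\psi_{j,k}, \tag{4.3}$$

where the integer $j_1$ and the number $\lambda_n$ are given by

$$\lambda_n=\sqrt{\frac{(\ln n)^{1+1/\theta}}{n}},\qquad \tfrac12\lambda_n^{-2}<2^{j_1}\le\lambda_n^{-2}. \tag{4.4}$$

The constant $\kappa$ must be large enough. We allow any fixed $\kappa\ge\kappa_0$, where

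$$\kappa_0=\frac{w_+}{w_-}\Big(\frac FA+16AD\Big),\qquad D=1+(4/c)^{1/\theta}. \tag{4.5}$$

Thus $\widehat f^H$ does not depend on $s,p,r$ or $M$.

## 5. Results

From now on, $C$ denotes a constant that may change from line to line. It depends only on the basis, the constants in (2.1) and, where they occur, $G,\kappa,s,p,M$.

For completeness, we first recover [4, Theorem 5.1]. It is not used for the main theorem.

**Theorem 5.1 (linear estimator).** *Assume (2.1) and (2.2). Let $f\in B^s_{p,r}(M)$ with $s>0$, $p\ge2$ and $r\ge1$. Whenever $j_0\ge\tau$,*

$$\mathbb E\|\widehat f^L-f\|_2^2\le Cn^{-2s/(2s+1)}.$$

The main result is the following.

**Theorem 5.2 (hard thresholding estimator).** *Assume (2.1) and fix $\kappa\ge\kappa_0$. Let $f\in B^s_{p,r}(M)$ with $p,r\ge1$ and $s>\max(1/p-1/2,0)$. For all $n\ge2$,*

$$\mathbb E\|\widehat f^H-f\|_2^2\le C\left(\frac{(\ln n)^{1+1/\theta}}{n}\right)^{2s/(2s+1)}.$$

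This contains [4, Theorem 5.2], which also assumes (2.2) and requires $s>1/p$ when $p<2$. The additional range $1/p-1/2<s\le1/p$ comes from the bound $f\le F$, a standing assumption of [4]. For the role of boundedness with independent unbiased data, see [15, 16].

We do not claim that the power of $\ln n$ is optimal. For instance, a smaller one is obtained in [6] for unbiased data, under other dependence assumptions and with another tuning.

## 6. Proofs

### 6.1. Auxiliary Results

**Lemma 6.1.** *Let $h$ be bounded with $\|h\|_2=1$, and set $X_i=(h(Z_i)-b_h)/w(Z_i)$. Then $|b_h|$ and $|\widehat b_h|$ are at most $\|h\|_\infty$, and*

$$\widehat b_h-b_h=\frac{\widehat\mu}{n}\sum_{i=1}^nX_i,\qquad \mathbb EX_i=0,\qquad \mathbb EX_i^2\le\frac F{w_-^2},\qquad |X_i|\le\frac{2\|h\|_\infty}{w_-}.$$

*Proof.* The weights $\widehat\mu/(nw(Z_i))$ are positive and sum to $1$. This gives the identity. It also shows that $\widehat b_h$, like $b_h$, is an average of values of $h$, which gives the uniform bounds. Finally, by (1.1),

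$$\mathbb EX_i=\frac1\mu\int(h-b_h)f=0,\qquad \mathbb EX_i^2=\frac1\mu\int\frac{(h-b_h)^2f}{w}\le\frac1{w_-^2}\int h^2f\le\frac F{w_-^2}.\qquad\square$$

Mixing enters through one standard fact. Let $U$ be a function of $(Z_l)_{l\le i-m}$ and $V$ a function of $Z_i$, with values in bounded intervals $I$ and $J$. Write $U=\inf I+\int_I\mathbb I_{\{U>u\}}\,du$, and likewise for $V$. The definition of $a_m$ then gives

$$|\operatorname{Cov}(U,V)|=\Big|\int_I\int_J\operatorname{Cov}\big(\mathbb I_{\{U>u\}},\mathbb I_{\{V>z\}}\big)\,dz\,du\Big|\le|I|\,|J|\,a_m. \tag{6.1}$$

**Lemma 6.2.** *Let $Y_i$ be a function of $Z_i$ with $|Y_i|\le1$, $\mathbb EY_i=0$ and $\mathbb EY_i^2\le v$, for $1\le i\le n$. For every integer $m\ge1$ and every $x>0$,*

$$\mathbb P\Big(\sum_{i=1}^nY_i\ge nv+mx\Big)\le me^{-x}+3na_m .$$

*Proof.* Put $\xi_i=e^{Y_i-v}\in[0,3]$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb E\xi_i\le(1+v)e^{-v}\le1$. Define

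$$T_i=e^{-x}\quad(1-m\le i\le0),\qquad T_i=T_{i-m}\,\xi_i\quad(1\le i\le n),$$

and let $U_i=T_{i-m}\mathbb I_{\{T_{i-m}<1\}}\in[0,1]$. Then

$$\min(T_i,1)-\min(T_{i-m},1)\le U_i(\xi_i-1). \tag{6.2}$$

Indeed, the left side is at most $T_i-T_{i-m}$ if $T_{i-m}<1$, and at most $0$ otherwise.

The variable $U_i$ is a function of $(Z_l)_{l\le i-m}$. By $\mathbb E\xi_i\le1$ and (6.1),

$$\mathbb E[U_i(\xi_i-1)]\le\operatorname{Cov}(U_i,\xi_i)\le3a_m.$$

Summing (6.2) over $1\le i\le n$ and telescoping, we get

$$\mathbb E\sum_{i=n-m+1}^n\min(T_i,1)\le me^{-x}+3na_m. \tag{6.3}$$

On the other hand,

$$\prod_{i=n-m+1}^nT_i=\exp\Big(\sum_{i=1}^nY_i-nv-mx\Big).$$

On the event in the statement, this product is at least $1$. So is one of its factors, and hence so is the sum in (6.3). Markov's inequality concludes the proof. $\square$

Inequalities of this type are known, and are obtained by coupling in [9, 10] and [17, Chapter 6]. Grouping indices modulo $m$ goes back to Hoeffding [18]. Removing one factor at a time with a covariance inequality is also familiar: see [19] and, for products of indicators, [20, Theorem 3.3].

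What makes that method sufficient here is the cap at $1$, which acts like the stopping time in a martingale maximal inequality. Without it, (6.1) would be applied to a product whose supremum can be exponential in $n/m$. With it, each observation costs only $3a_m$.

**Proposition 6.3.** *Let $n\ge3$, $\kappa\ge\kappa_0$, $\|h\|_2=1$ and $\|h\|_\infty\le A/\lambda_n$. Then*

$$\mathbb P\big(|\widehat b_h-b_h|>\kappa\lambda_n/2\big)\le Cn^{-3}.$$

*Proof.* By Lemma 6.1, we may apply Lemma 6.2, for each choice of sign, with

$$Y_i=\pm\frac{w_-\lambda_n}{2A}X_i,\qquad v=\frac{F\lambda_n^2}{4A^2},\qquad x=4\ln n,\qquad m=\big\lceil(4c^{-1}\ln n)^{1/\theta}\big\rceil .$$

Here $a_m\le\gamma n^{-4}$ and $m\le D(\ln n)^{1/\theta}$, so $mx\le4Dn\lambda_n^2$. Outside an event of probability at most $2(m+3\gamma n)n^{-4}\le Cn^{-3}$, we therefore have

$$|\widehat b_h-b_h|\le\frac{w_+}{n}\cdot\frac{2A}{w_-\lambda_n}\,(nv+mx)\le\frac{\kappa_0\lambda_n}{2}.\qquad\square$$

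### 6.2. Proofs of the Main Results

*Proof of Theorem 5.1.* Take $h=\phi_{j_0,k}$ in Lemma 6.1, so that $X_i=y(Z_i)$ with $y=(h-b_h)/w$. By (3.1) and $|b_h|\le F\|h\|_1$, we have $\|y\|_1\le C2^{-j_0/2}$ and $\|y\|_\infty\le C2^{j_0/2}$. For $1\le m\le n$, (2.2) and (6.1) give

$$|\operatorname{Cov}(X_0,X_m)|\le C\min\big(2^{-j_0},\,2^{j_0}a_m\big)\le C\sqrt{a_m}.$$

Since $\sum_m\sqrt{a_m}<\infty$, Lemma 6.1 yields $\mathbb E(\widehat\alpha_{j_0,k}-\alpha_{j_0,k})^2\le C/n$. By Parseval's identity and (3.2), with $q=2$ and $\delta=2s$,

$$\mathbb E\|\widehat f^L-f\|_2^2\le C\big(2^{j_0}/n+2^{-2j_0s}\big)\le Cn^{-2s/(2s+1)}.\qquad\square$$

*Proof of Theorem 5.2.* We may assume $n\ge3$ and $j_1\ge\tau$. This excludes finitely many $n$, and for each of them the loss is bounded by a constant, by Lemma 6.1 and $\|f\|_2^2\le F$. Write $\lambda=\lambda_n$ and $t=\kappa\lambda$.

*Reduction to one sum.* We claim that

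$$\mathbb E\|\widehat f^H-f\|_2^2\le C\Big(\lambda^2+\sum_{j\ge\tau}\sum_k\min(\beta_{j,k}^2,\lambda^2)\Big). \tag{6.4}$$

By Parseval's identity, it suffices to add up the squared errors of the coefficients.

The estimator uses $2^{j_1+1}\le2\lambda^{-2}$ basis functions $h$, and each satisfies $\|h\|_\infty\le A/\lambda$. Call $h$ *good* if $|\widehat b_h-b_h|\le t/2$. The error of its coefficient, whether kept or discarded, never exceeds $2A/\lambda$. By Proposition 6.3 and $\lambda^2\ge1/n$, the functions that are not good contribute in expectation at most

$$2\lambda^{-2}\cdot(2A/\lambda)^2\cdot Cn^{-3}\le C\lambda^2 .$$

The good scaling functions contribute at most $2^\tau t^2/4\le C\lambda^2$. There remain three kinds of wavelet coefficients.

- If $\psi_{j,k}$ is good and kept, then $|\beta_{j,k}|\ge t/2$, and the error is at most $t/2$.
- If $\psi_{j,k}$ is good and discarded, the error is $|\beta_{j,k}|\le3t/2$.
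- If $j>j_1$, the error is $|\beta_{j,k}|\le FA2^{-j/2}\le FA\lambda$, by (3.1) and (4.4).

In each case the error is at most $C\min(|\beta_{j,k}|,\lambda)$. This proves (6.4).

*Bound for the sum.* Let $R=\lambda^{-2/(2s+1)}$. We bound $\min(\beta_{j,k}^2,\lambda^2)$ by $\lambda^2$ when $2^j\le R$, and by $\lambda^{2-q}|\beta_{j,k}|^q$ when $2^j>R$. By (3.2) and $\delta>0$,

$$\sum_{j\ge\tau}\sum_k\min(\beta_{j,k}^2,\lambda^2)\le\lambda^2\sum_{2^j\le R}2^j+M^q\lambda^{2-q}\sum_{2^j>R}2^{-j\delta}\le C\big(\lambda^2R+\lambda^{2-q}R^{-\delta}\big).$$

Since $R^{1+\delta}=R^{q(s+1/2)}=\lambda^{-q}$, both terms in the last bracket equal $\lambda^2R=\lambda^{4s/(2s+1)}$. The sequence $(\lambda_n)$ is bounded, so also $\lambda^2\le C\lambda^{4s/(2s+1)}$. Substituting in (6.4) gives

$$\mathbb E\|\widehat f^H-f\|_2^2\le C\lambda_n^{4s/(2s+1)}=C\left(\frac{(\ln n)^{1+1/\theta}}{n}\right)^{2s/(2s+1)}.\qquad\square$$
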